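# The Scope of Huber's Variance Formula for Robust Smoothing with Application to Monotone Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Pseudo data turn a robust smoother into a least squares smoother with bounded errors. This paper asks when those errors can be treated as Gaussian, so that the loss and the error distribution matter only through Huber's asymptotic variance. We assume independent, identically distributed errors and a convex Lipschitz loss whose expectation is locally quadratic. Huber and quantile losses are included, and no moments are required.

For convex penalties with bounded domain we couple the robust smoother to a least squares smoother of Gaussian data. Their mean squared distance is negligible relative to squared bias plus degrees of freedom, provided that a sup norm entropy integral and a fourth moment term are negligible on that scale. For roughness penalties on a regular grid with entropy exponent below two, the approximation holds simultaneously for smoothing parameters of the optimal order. It can fail for every exponent of two or more. The main tool is a Sudakov–Fernique inequality for non-Gaussian sums with leading constant arbitrarily close to one.

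For bounded monotone regression on a $d$-dimensional lattice with a constant true function, Huber's formula gives the correct asymptotic risk for all such losses and errors if and only if $d\le2$. For $d\ge3$ it can rank losses in the wrong order.

*Some key words:* Convex penalty; Gaussian approximation; Isotonic regression; M-estimation; Pseudo data; Quantile regression.

## 1. Introduction

This paper concerns the efficiency of robust nonparametric smoothers. Huber (1964) showed that an M-estimator of location with score $\psi$ behaves like the mean of Gaussian observations with variance

$$\sigma^2=E\{\psi(\epsilon)^2\}/[E\{\psi'(\epsilon)\}]^2. \tag{1}$$

The usual advice on choosing a loss comes from calculations with (1). That advice is routinely carried over to wavelet shrinkage, total variation penalties and shape constraints, where even the least squares smoother is nonlinear.

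The pseudo data of Oh, Nychka & Lee (2007) show what a justification would require. Those authors approximate a robust smoother with a quadratic penalty by the least squares smoother of observations whose errors are proportional to $\psi(\epsilon_i)$. Their algorithm passes estimated pseudo data to nonlinear procedures designed for Gaussian noise. Formula (1) is correct for a nonlinear smoother if the pseudo data approximation holds and if the pseudo errors can then be replaced by Gaussian ones. The second step is a central limit theorem for a nonlinear map from $\mathbb R^n$ to $\mathbb R^n$, and it is not always true.

We give a finite sample bound that covers both steps for a general convex penalty with bounded domain. Its hypotheses involve only the penalty, the true function and the Gaussian model. For roughness penalties on a grid, we show that entropy exponent two is the exact threshold for a guarantee based on entropy.

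The formula also fails for a standard, consistent estimator. Consider bounded monotone $\alpha$-quantile regression on a lattice of dimension $d\ge3$, with a constant true function. The factor $\alpha(1-\alpha)$ predicted by (1) must be replaced, up to constants depending on $d$, by $\{\alpha(1-\alpha)\}^{2-2/d}$. The pseudo data still give the correct risk, but their variance does not determine it.

### 1·1. *Previous work*

Linearizations of M-estimators are due to Huber (1973) for regression, Cox (1983) for splines and Oh et al. (2007) for reproducing kernel penalties. Belloni et al. (2019) and Cattaneo, Feng & Shigida (2025) give Gaussian couplings for series estimators. Their approximations are finer than ours, but the approximating smoother is linear. For nonlinear robust smoothers the available results are mostly rates of convergence; see Madrid Padilla & Chatterjee (2022). Cai & Zhou (2009) obtain Gaussian behaviour for different estimators, built from binned medians.

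Bellec & Kuchibhotla (2019) expand convex penalized estimators under a sub-Gaussian random design and a twice differentiable loss. They obtain an exact risk identity for Gaussian designs and squared loss. Han & Shen (2023) prove universality with respect to a random design. As in that literature, we pass from optimal values to optimizers by strong convexity. Formula (1) is known to fail when the dimension is proportional to the sample size (El Karoui et al., 2013; Donoho & Montanari, 2016). The failures found here occur for consistent estimators.

Chaining bounds a non-Gaussian supremum by a constant multiple of the Gaussian one plus a sup norm term (Talagrand, 2021). Van Handel (2025) gives a sub-Gaussian comparison that permits arbitrary offsets, again up to a constant factor. An efficiency statement needs the constant one. Comparisons with constant one have been obtained for finite index sets or finite nets by smoothing the maximum at a single scale (Talagrand, 2002; Chatterjee, 2005; Chernozhukov, Chetverikov & Kato, 2014; Chernozhukov et al., 2022). We smooth at all scales, using the nested log-sum-exp function of McFadden (1978). The new point is that its third derivative is bounded by a multiple of its second, in the sense of Bach (2010), uniformly in the depth of nesting.

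For monotone least squares at a constant function, Soloff, Guntuboyina & Pitman (2019) show that the risk depends only on the error variance when $d=1$. For $d\ge3$ and Gaussian errors, Han et al. (2019) find the rate $n^{-2/d}$ up to logarithms. We use their antichain idea, together with the bracketing argument for lower sets of Dudley (1982) and Han (2021).

### 1·2. *Outline of the paper*

Section 2 defines the smoothers. Section 3 states the Gaussian approximations and the comparison inequality. Section 4 treats monotone regression, and Section 5 concludes. Comments on the assumptions and all proofs are in the appendices.

## 2. Penalized M-type smoothing

We observe $y_i=g(x_i)+\epsilon_i$, $i=1,\ldots,n$, at fixed design points, and identify a function with its vector of values. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_n^2=\|f\|^2/n$ and $\|f\|_\infty=\max_i|f_i|$.

### 2·1. *Three smoothers*

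Let $p$ be a proper, lower semicontinuous convex penalty on $\mathbb R^n$. It may take the value $+\infty$, so constraints are included. The robust smoother $\hat g$ is any measurable minimizer of

$$\sum_{i=1}^n\rho(y_i-f_i)+p(f). \tag{2}$$

The least squares smoother $S(z)$ is the minimizer of $\frac12\|z-f\|^2+p(f)$.

Let $\psi$ be the right derivative of the convex loss $\rho$, and put

$$\xi_i=\psi(\epsilon_i),\qquad m(t)=-E\psi(\epsilon_1-t),\qquad \sigma^2=E\xi_1^2 .$$

We scale (2) so that $m'(0)=1$. Then $\sigma^2$ is the variance (1), and $g+\xi$ is the vector of pseudo data. With $Z$ standard normal in $\mathbb R^n$, define

$$\tilde g=S(g+\xi),\qquad \bar g=S(g+\sigma Z).$$

A *coupling* is a joint distribution of $\epsilon$ and $Z$ with these marginal distributions.

### 2·2. *Two measures of size*

The degrees of freedom of $S$ at noise level $s$ are $\mathrm{df}(s)=s^{-1}E\langle Z,S(g+sZ)\rangle$. For a linear smoother this is the trace of the smoothing matrix. Fix $\tau\in(0,1]$, and let $D>0$ be any number with

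$$D\ge\|S(g)-g\|^2+\mathrm{df}\{(1+\tau)\sigma\}. \tag{3}$$

For a set $T$ in a metric space, let $N(T,u)$ be the least number of sets of diameter at most $u$ that cover $T$, and put

$$I(T)=\int_0^\infty\log N(T,u)\,du .$$

For vectors and functions the metric is always the sup norm. Unlike Dudley's integral, $I(T)$ has no square root.

Let $Q(h)$ be the noiseless criterion $\frac12\|h\|^2+p(g+h)$ minus its minimum value. The second measure of size is

$$\Gamma=1+I(\{h:Q(h)\le D\}). \tag{4}$$

## 3. Gaussian approximation

### 3·1. *Theorem for general convex penalties*

The assumptions are discussed in Appendix A.

**Assumption 1.** The errors are independent with a fixed common distribution. The loss $\rho$ is fixed, convex and Lipschitz, $\sigma>0$, and $m(t)=t+O(t^2)$ as $t\to0$.

**Assumption 2.** For some $B\ge1$, $p(f)=\infty$ unless $\|f-g\|_\infty\le B$.

**THEOREM 1.** *Under Assumptions 1 and 2 there are positive constants $c_0$ and $C$, depending only on $\rho$, the error distribution, $B$ and $\tau$, with the following property. If $\Gamma\le c_0D$, there is a coupling under which*

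$$E\|\tilde g-\bar g\|^2\le C(\Gamma D)^{1/2}, \tag{5}$$

$$E\|\hat g-\bar g\|^2\le C\Big\{\Gamma^{1/3}D^{2/3}+\sum_{i=1}^nE(\bar g_i-g_i)^4\Big\}. \tag{6}$$

Suppose that, along a sequence of problems with fixed $B$ and $\tau$,

$$\Gamma=o(D),\qquad \sum_iE(\bar g_i-g_i)^4=o(D),\qquad D=O(E\|\bar g-g\|^2). \tag{7}$$

Then $E\|\hat g-g\|^2/E\|\bar g-g\|^2\to1$. More strongly, the Wasserstein distance between the distributions of $\hat g$ and $\bar g$ is negligible compared with the estimation error. In this sense Huber's formula describes the whole distribution of the robust smoother.

### 3·2. *Theorem for roughness penalties*

For roughness penalties the bound $B$ can be dropped, and one Gaussian vector serves for a range of smoothing parameters.

**Assumption 3.** The design is a regular grid in $[0,1]^d$, and there are constants $A\ge2$ and $\gamma>0$ for which the following hold.

a) There is a norm $\|\cdot\|_{\mathcal F}$ on a space of continuous functions whose unit ball $\mathcal F$ has $\log N(\mathcal F,u)\le Au^{-\gamma}$ for all $u>0$. For a vector, $\|h\|_{\mathcal F}$ is the infimum of the norms of its interpolants.

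b) The penalty is $p=\lambda J_n$, where $J_n\ge0$ is convex and lower semicontinuous, $J_n(g)\le A$, and $\|h\|_{\mathcal F}\le A\{1+J_n(g+h)+\|h\|_n\}$ for all $h$.

Put $D_n=n^{\gamma/(2+\gamma)}$, so that $D_n/n$ is the usual optimal rate. A subscript $\lambda$ shows dependence on the smoothing parameter.

**THEOREM 2.** *Let Assumption 1 hold.*

a) *If Assumption 3 holds with $\gamma<2$, there are couplings under which*

$$\sup_{D_n/A\le\lambda\le AD_n}\|\hat g_\lambda-\bar g_\lambda\|^2=o_P(D_n). \tag{8}$$

b) *Suppose that $E|\xi_1|\ne(2/\pi)^{1/2}\sigma$, as is the case for absolute loss. For every $\gamma\ge2$ there are penalties satisfying Assumptions 2 and 3, with $d=1$ and $g=0$, for which (8) fails under every coupling and*

$$\frac{E\|\hat g-g\|^2}{E\|\bar g-g\|^2}\longrightarrow\frac{\pi(E|\xi_1|)^2}{2\sigma^2}\ne1 .$$

*These penalties satisfy (7) with $\Gamma=O(D)$ in place of $\Gamma=o(D)$.*

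Part a) covers smoothing splines, thin plate splines and the quantile smoothing splines of Koenker, Ng & Portnoy (1994). It also covers weighted $\ell_1$ wavelet penalties of Besov type. Since (8) is uniform, it applies to any data-driven $\lambda$ in the stated range. Part b) shows that neither $\gamma<2$ nor $\Gamma=o(D)$ can be relaxed to its boundary case.

### 3·3. *A comparison inequality*

Let $T$ be a totally bounded metric space of diameter at most $\Delta$, where $\Delta>0$. Call a Borel function $G:T\to[\Delta,\infty)$ a *gauge* if $I(\{G\le t\})\le t$ whenever this set is nonempty. If $\Delta$ is the diameter, the constant $2I(T)$ is a gauge.

Call a random function $U$ on $T$ *$L$-regular* if it has mean zero, finite variance and a finite, possibly random, Lipschitz constant $\ell$ such that

$$E[e^{\ell/L}\{U(h)-U(h')\}^2]\le8E\{U(h)-U(h')\}^2\qquad(h,h'\in T).$$

The inequality holds if $\ell\le L$. It also holds if $U$ is a standard normal variable times a fixed $L$-Lipschitz function, since $E(Z_1^2e^{|Z_1|})<8$.

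**THEOREM 3.** *Let $X_1,\ldots,X_n$ be independent and $L$-regular, and likewise $Y_1,\ldots,Y_n$. Suppose that*

$$E\{X_i(h)-X_i(h')\}^2\le E\{Y_i(h)-Y_i(h')\}^2\quad\text{for all } i,h,h'.$$

*Then for every gauge $G$, every function $\omega:T\to\mathbb R$ and every $\theta\in(0,1]$,*

$$E\sup_{h\in T}\Big\{\sum_iX_i(h)-\omega(h)-\frac{C_0LG(h)}{\theta}\Big\}\le E\sup_{h\in T}\Big\{(1+\theta)\sum_iY_i(h)-\omega(h)\Big\},$$

*where $C_0$ is an absolute constant.*

For example, let $T\subset\mathbb R^n$ be bounded, let $|\xi_i|\le L$, and put $w=E\sup_T\langle\sigma Z,h\rangle$. Applying the theorem in both directions and optimizing over $\theta$ gives

$$\big|E\sup_T\langle\xi,h\rangle-w\big|\le C\big[\{LI(T)w\}^{1/2}+LI(T)\big].$$

## 4. Monotone regression

Let the design be the lattice $\{1,\ldots,n_1\}^d$, with $n=n_1^d$ and $d$ fixed. Take $g=0$ and fix $B\ge1$. Let $p$ be zero on arrays that are nondecreasing in each coordinate and have values in $[-B,B]$, and infinite elsewhere. Without the bound, heavy-tailed errors at the corners could make the risk infinite.

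For a random variable $\zeta$ define

$$\underline s(\zeta)=\sup_{t>0}\,t\,P(|\zeta|>t)^{1-1/d},\qquad \overline s(\zeta)=\int_0^\infty P(|\zeta|>t)^{1-1/d}dt .$$

These are the two extreme Lorentz versions of the $L_{d/(d-1)}$ norm.

**THEOREM 4.** *In this setting, under Assumption 1, the following hold as $n_1\to\infty$.*

a) *If $d\le2$, then $E\|\hat g-g\|^2/E\|\bar g-g\|^2\to1$.*

b) *If $d\ge3$, then $E\|\hat g-g\|^2/E\|\tilde g-g\|^2\to1$, and*

$$c_d\,\underline s(\xi_1)^2\le\liminf n^{2/d}E\|\hat g-g\|_n^2\le\limsup n^{2/d}E\|\hat g-g\|_n^2\le C_d\,\overline s(\xi_1)^2,$$

*where $c_d,C_d>0$ depend only on $d$. The same bounds hold for $\bar g$, with $\sigma Z_1$ in place of $\xi_1$.*

Let $q_\alpha$ be the $\alpha$-quantile of the errors. Suppose that their density is Lipschitz near $q_\alpha$, with value $f_\alpha>0$ there. The normalized quantile score is $\psi(x)=\{\alpha-1(x<q_\alpha)\}/f_\alpha$, and $\sigma^2=\alpha(1-\alpha)/f_\alpha^2$. For $\alpha\le1/2$, both $\underline s(\xi_1)$ and $\overline s(\xi_1)$ are within a factor of two of $\alpha^{1-1/d}/f_\alpha$. The case $\alpha>1/2$ is symmetric. Thus, for $d\ge3$ and large $n$,

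$$E\|\hat g-g\|_n^2\asymp\frac{\{\alpha(1-\alpha)\}^{2-2/d}}{f_\alpha^2}\,n^{-2/d},\qquad E\|\bar g-g\|_n^2\asymp\frac{\alpha(1-\alpha)}{f_\alpha^2}\,n^{-2/d},$$

with constants depending only on $d$. As $\alpha$ decreases, Huber's formula is wrong by an unbounded factor, even when the errors are Gaussian.

The formula can also reverse the ranking of losses. Take gamma errors with shape $k\in(2,d)$, which have finite Fisher information. Then $f_\alpha\asymp\alpha^{1-1/k}$. As $\alpha\to0$, Huber's variance has order $\alpha^{2/k-1}$ and tends to infinity. The true asymptotic risk constant has order $\alpha^{2/k-2/d}$ and tends to zero.

## 5. Conclusions

Under Assumptions 1 and 2 and condition (7), or under the hypotheses of Theorem 2a), a robust smoother is asymptotically a Gaussian smoother with Huber's variance. Exact Gaussian risk calculations then transfer to it, to the accuracy stated in the theorems. Beyond these conditions, other features of the pseudo errors can matter. For monotone regression at a constant function this begins in dimension three.

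Several questions remain. We have not characterized all penalties for which (1) is valid, and we do not claim that the exponents in (5) and (6) are optimal. The exact constant in Theorem 4b), and hence the best loss when $d\ge3$, is unknown. Nonconvex rules such as empirical Bayes thresholding are not covered.

## A Comments on assumptions

After centring and scaling, Assumption 1 holds for quantile loss if the error density is positive and Lipschitz near the quantile. It holds for Huber's loss if the errors have a bounded density and fall in the quadratic region with positive probability. Assumption 2 holds if $g$ is bounded and the fit is confined to a fixed interval.

The condition $\Gamma=o(D)$ is a nonlinear counterpart of Huber's leverage condition. Consider a bounded linear model of dimension $k$ that contains $g$ and has maximal leverage $\ell$, and take $D=k$. The dual Sudakov inequality gives $\log N(\{Q\le D\},u)\le Ck\ell\log n/u^2$. Using a volume bound below $u=(\ell\log n)^{1/2}$ gives $\Gamma\le1+Ck(\ell\log n)^{1/2}$.

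Assumption 3 holds for large $n$ if $g$ has finite roughness and $J_n(f)$ is the infimum of the roughness over interpolants of $f$, in each of the following cases (Edmunds & Triebel, 1996).

- For a squared Sobolev seminorm of order $s>d/2$, $\gamma=d/s$.
- For the total variation of the $k$th derivative, with $d=1$ and $k\ge1$, $\gamma=1/(k+1)$.
- For the Besov norm $B^s_{1,1}$, with $d=1$ and $s>1$, $\gamma=1/s$. This is a weighted $\ell_1$ norm of wavelet coefficients.

## B Proof of Theorem 1

The lemmas are in Appendix F. Lemma 1 yields Theorem 3, and together they yield Lemma 2. Constants $c,C>0$ may change from line to line.

Put $M(t)=\int_0^tm(s)ds$ and

$$k_i(s)=\psi(\epsilon_i-s)-\xi_i+m(s),\qquad r(h)=\sum_i\int_0^{h_i}k_i(s)ds .$$

Then

$$\sum_i\{\rho(\epsilon_i-h_i)-\rho(\epsilon_i)\}=\sum_iM(h_i)-\langle\xi,h\rangle-r(h). \tag{9}$$

For a bounded random vector $h$, let $W(h)$ be the maximum of $E\langle\sigma Z,h\rangle$ over joint distributions with the given marginals. Define $\tilde W(h)$ in the same way with $\xi$ in place of $\sigma Z$. Both are nonnegative.

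Write $\hat h,\tilde h,\bar h$ for the errors of the three smoothers, and $h^*=S(g)-g$. Thus $\tilde h$ maximizes $\langle\xi,h\rangle-Q(h)$, and $\bar h$ maximizes $\langle\sigma Z,h\rangle-Q(h)$. Also $Q(h^*)=0$ and $Q(h)\ge\frac12\|h-h^*\|^2$.

For $s\ge1$, convexity shows that $\{Q\le sD\}$ lies in the dilation of $\{Q\le D\}$ by the factor $s$ about $h^*$. Hence $G(h)=2B\Gamma\{1+Q(h)/D\}$ is a gauge on the domain of $Q$. The proof now has three parts.

*Preliminary bounds.* Let $s=(1+\tau)\sigma$. Since $Q\ge0$, we have $E\max_h\{s\langle Z,h\rangle-Q(h)\}\le s^2\mathrm{df}(s)\le CD$. Every random $h$ in the domain of $Q$ therefore satisfies

$$(1+\tau)W(h)\le EQ(h)+CD. \tag{10}$$

Suppose that $EQ(h)\le E\langle\xi,h\rangle+a$ for some finite $a\ge0$. Lemma 2a) with $\theta=\tau/2$, together with (10), gives

$$EQ(h)\le\frac{1+\tau/2}{1+\tau}EQ(h)+CD+C\Gamma\{1+EQ(h)/D\}+a .$$

If $c_0$ is small, it follows that

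$$EQ(h)+W(h)+E\|h\|^2\le C(D+a),\qquad EG(h)\le C\Gamma(1+a/D). \tag{11}$$

Comparison with $h^*$ shows that $EQ(\tilde h)\le E\langle\xi,\tilde h\rangle$, so (11) holds for $\tilde h$ with $a=0$. It also holds for $\bar h$ with $a=0$, by (10) and $EQ(\bar h)\le W(\bar h)$.

*The coupling.* Let $V$ and $\tilde V$ be the expected maxima of $\langle\sigma Z,h\rangle-Q(h)$ and $\langle\xi,h\rangle-Q(h)$. Apply Lemma 2a) with $\theta=(\Gamma/D)^{1/2}$ to $\bar h$ and to $\tilde h$. By (11),

$$\tilde V\ge\tilde W(\bar h)-EQ(\bar h)\ge V-C(\Gamma D)^{1/2},$$

$$W(\tilde h)-EQ(\tilde h)\ge\tilde V-C(\Gamma D)^{1/2}.$$

Choose the joint distribution of $(Z,\tilde h)$ to attain $W(\tilde h)$, and let $Z$ be conditionally independent of $\epsilon$ given $\tilde h$. Strong convexity of $Q$ gives

$$\tfrac12E\|\tilde h-\bar h\|^2\le V-\{W(\tilde h)-EQ(\tilde h)\}\le C(\Gamma D)^{1/2}.$$

This proves (5).

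*The robust smoother.* We first show that

$$M(t)-M(b)-b(t-b)\ge c(t-b)^2-Cb^4\qquad(|t|,|b|\le B). \tag{12}$$

Since $|m(s)-s|\le Cs^2$, the left side is at least $\frac12(t-b)^2-C|t-b|^3-Cb^2|t-b|$. This proves (12) when $|t-b|$ is below a small constant. The left side is convex in $t$ and vanishes at $t=b$. Shrinking $t-b$ by a fixed factor therefore gives the general case.

Let $\beta=p(\hat g)-p(\tilde g)-\langle\xi-\tilde h,\hat h-\tilde h\rangle$. It is nonnegative because $\xi-\tilde h$ is a subgradient of $p$ at $\tilde g$. Put $a=E(\beta+\|\hat h-\tilde h\|^2)$, which is finite since $\rho$ is Lipschitz and the domain is bounded. By (9) and the optimality of $\hat g$,

$$\beta+\sum_i\{M(\hat h_i)-M(\tilde h_i)-\tilde h_i(\hat h_i-\tilde h_i)\}\le r(\hat h)-r(\tilde h).$$

Hence (12) gives

$$a\le C\Big\{\sum_iE\tilde h_i^4+|Er(\hat h)|+|Er(\tilde h)|\Big\}.$$

Next,

$$Q(\hat h)-\langle\xi,\hat h\rangle=Q(\tilde h)-\langle\xi,\tilde h\rangle+\beta+\tfrac12\|\hat h-\tilde h\|^2,$$

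so (11) holds for $\hat h$ with this $a$. Lemma 2b) with $\theta=(\Gamma/D)^{1/3}$ now yields

$$a\le C\sum_iE\tilde h_i^4+C\theta(D+a).$$

For small $c_0$ the term $C\theta a$ can be moved to the left. Finally, $\tilde h_i^4\le8\bar h_i^4+32B^2(\tilde h_i-\bar h_i)^2$, and (6) follows from (5). ∎

## C Proof of Theorem 2

*Part a).* Let $\Omega(h)=\|h\|^2+D_nJ_n(g+h)$. For a large fixed $K$, put $T=\{\Omega\le KD_n\}$. This set is compact and convex, and it contains zero. On it $\|h\|_{\mathcal F}\le CK$. It has three further properties.

First, Dudley's entropy bound gives

$$E\sup_T\langle Z,h\rangle\le C\int_0^{(KD_n)^{1/2}}(Kn^{1/2}/u)^{\gamma/2}du\le CK^bD_n,\qquad b=\tfrac12+\tfrac\gamma4<1 .$$

Second, let $u_0=n^{-1/\gamma}$. For $u<u_0$, subdivision into cubes gives $\log N(T,u)\le\log N(T,u_0)+n\log\lceil u_0/u\rceil$. Therefore

$$I(T)=O(n^{1-1/\gamma}+\log n), \tag{13}$$

which is $o(D_n)$ because $\gamma<2$.

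Third, $\sup_T\|h\|_\infty\to0$. Indeed $\mathcal F$ is equicontinuous, the grid is regular and $\sup_T\|h\|_n\to0$.

Apply Lemma 2 with the constant gauge $I(T)+2$, letting $\theta\to0$ slowly. It gives $e_n=o(D_n)$ such that $|W(h)-\tilde W(h)|\le e_n$ for every random point $h$ of $T$. Applied to the maximizers of $r$ and $-r$, it also gives $E\sup_T|r|=o(D_n)$. By (9), the robust and pseudo data criteria, each centred at $h=0$, differ by $o_P(D_n)$ uniformly on $T$ and in $\lambda$.

On $\{\Omega=KD_n\}$ the centred pseudo data criterion is at least

$$(K/A-A^2)D_n-\sup_T\langle\xi,h\rangle$$

for all $\lambda$ in the range. The Gaussian criterion obeys the analogous bound. Outside an event of probability $CK^{b-1}+o(1)$, all three centred criteria are therefore positive on this set. By convexity along segments from zero, all their minimizers then lie in $T$. Strong convexity of the pseudo data criterion, with $K$ arbitrary, gives $\sup_\lambda\|\hat g_\lambda-\tilde g_\lambda\|^2=o_P(D_n)$.

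Now take $k$ equally spaced values $\lambda_j$ spanning the range. Let $\tilde h^j$ and $\bar h^j$ be the corresponding least squares errors, with the minimization restricted to $T$. Let $\tilde V$ and $V$ be the expected maxima, defined as in Appendix B and averaged over $j$. The averages $k^{-1}\sum_j\tilde h^j$ and $k^{-1}\sum_j\bar h^j$ lie in $T$.

Coupling $\xi$ optimally with the second average gives $\tilde V\ge V-e_n$. Coupling $Z$ optimally with the first gives

$$\frac1{2k}\sum_jE\|\tilde h^j-\bar h^j\|^2\le V-\tilde V+e_n\le2e_n .$$

For two least squares solutions in $T$ based on the same data, adding their strong convexity inequalities gives

$$\|h_\lambda-h_{\lambda'}\|^2\le(\lambda'-\lambda)\{J_n(g+h_\lambda)-J_n(g+h_{\lambda'})\}\le K|\lambda-\lambda'| .$$

Outside the exceptional event, we thus have $\sup_\lambda\|\tilde g_\lambda-\bar g_\lambda\|^2\le CKD_n/k+o_P(D_n)$. Take $k=\lceil K^2\rceil$ and let $K\to\infty$ slowly to obtain (8).

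*Part b).* Let $\delta^2=n^{-1/\gamma}$, so that $n\delta^2\ge D_n$. Let $J_n$ be zero on the convex set

$$\mathcal K=\{h:\ h_i=t\delta(1+\delta v_i),\ 0\le t\le2\sigma,\ \|v\|_\infty\le1\}$$

and infinite elsewhere. Vectors in $\mathcal K$ have oscillation $O(n^{-1/\gamma})$. Their piecewise linear interpolants therefore lie in a fixed Hölder ball of order $1/\gamma$. That ball has entropy exponent $\gamma$, so Assumptions 2 and 3 hold.

The sum $\sum_i\{\rho(\epsilon_i-t\delta)-\rho(\epsilon_i)\}$ has mean $n\delta^2\{t^2/2+o(1)\}$ and standard deviation $O(n^{1/2}\delta)=o(n\delta^2)$. Also, uniformly in $v$,

$$|\rho(\epsilon_i-h_i)-\rho(\epsilon_i-t\delta)+t\delta^2v_i\xi_i|\le2\sigma\delta^2\{\psi(\epsilon_i)-\psi(\epsilon_i-4\sigma\delta)\},$$

and the right side has mean $O(\delta^3)$.

Minimize the centred criterion over $v$ and divide by $n\delta^2$. The result is convex in $t$ and converges pointwise in probability to $t^2/2-tE|\xi_1|$. Its minimizers therefore converge to $E|\xi_1|$. Hence $\|\hat g\|^2/(n\delta^2)\to(E|\xi_1|)^2$ in probability, and in mean since the ratio is bounded. The same calculation for squared loss and Gaussian errors gives $\|\bar g\|^2/(n\delta^2)\to2\sigma^2/\pi$. These limits differ, so (8) fails under every coupling, and the risk ratio is as stated.

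Finally, $S(0)=0$ and $E\sup_{\mathcal K}\langle Z,h\rangle=O(n\delta^2)$, so we may take $D=Cn\delta^2$. The argument for (13) gives $\Gamma=O(D)$. The fourth moments sum to $O(n\delta^4)=o(D)$. ∎

## D Proof of Theorem 3

By separability and monotone convergence, we may assume that $T$ is finite. Take the two families to be independent. Let $F$ and $q_x$ be as in Lemma 1, with $\eta$ defined by $9\eta L=\delta=\theta/64$.

For $z\ge0$ we have $e^{\delta z}\le1+\delta e^z$ and $e^{-2\delta z}\ge1-2\delta e^z$. The form $q_x$ is a nonnegative combination of squared increments. Regularity and (19) therefore give, for every fixed $x$,

$$EF(x+X_i)\le F(x)+\tfrac12(1+8\delta)Eq_x(X_i),$$

$$EF\{x+(1+\theta)Y_i\}\ge F(x)+\tfrac12(1+\theta)^2(1-16\delta)Eq_x(Y_i).$$

By hypothesis $Eq_x(X_i)\le Eq_x(Y_i)$, and $1+8\delta\le(1+\theta)^2(1-16\delta)$. Replacing $X_i$ by $(1+\theta)Y_i$ for one $i$ at a time thus gives

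$$EF\Big(\sum_iX_i-\omega\Big)\le EF\Big\{(1+\theta)\sum_iY_i-\omega\Big\}.$$

Lemma 1a) completes the proof. ∎

## E Proof of Theorem 4

Reverse the axes, so that the arrays are nonincreasing. Their superlevel sets $U$ are then *lower sets*: with any point they contain all coordinatewise smaller points. We treat the positive parts of the estimators. The negative parts follow by reflection.

For independent copies $\zeta_i$ of a centred variable $\zeta$, define

$$H_\zeta(a)=E\max_U\Big(\sum_{i\in U}\zeta_i-a|U|\Big),\qquad R_\zeta=2\int_0^\infty H_\zeta(a)\,da .$$

The function $H_\zeta$ is nonnegative, convex and nonincreasing.

The number of lower sets of size $v$ in $\mathbb N^d$ is at most $\exp(C_dv^{1-1/d})$ (Bhatia, Prasad & Arora, 1997). If $\zeta$ is sub-Gaussian with variance proxy $L^2$, a union bound gives

$$H_\zeta(a)\le\frac{L^2}a\sum_{v\ge1}\exp\{C_dv^{1-1/d}-a^2v/(2L^2)\}. \tag{14}$$

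For fixed $a_0>0$, both $H_\zeta(a_0)$ and $\int_{a_0}^\infty H_\zeta$ are therefore bounded in $n$.

*Level sets.* Put $\xi_i^t=\psi(\epsilon_i-t)+m(t)$. These variables are centred and uniformly bounded. Up to a constant, minus the robust criterion equals

$$\int_{-B}^B\sum_{i:f_i>t}\{\xi_i^t-m(t)\}\,dt .$$

The summands are nonincreasing in $t$, and lower sets are closed under unions and intersections. The smallest lower sets maximizing the integrand are therefore nested, and they define a feasible array. It follows that, for any minimizer $\hat g$, the set $U_t=\{i:\hat g_i>t\}$ maximizes the integrand for almost all $t$. Moreover

$$E\|\hat g_+\|^2=\int_0^B2tE|U_t|\,dt. \tag{15}$$

For least squares with errors $\zeta_i$, the same argument gives $E|U_t|=-H_\zeta'(t)$ almost everywhere. Integrating by parts and using (14),

$$E\|\tilde g_+\|^2=R_\xi+O(1),\qquad E\|\bar g_+\|^2=R_{\sigma Z}+O(1). \tag{16}$$

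*Comparison at each level.* From now on let $\zeta=\sigma Z_1$ if $d\le2$, and $\zeta=\xi_1$ if $d\ge3$. By Lemma 3, $R_\zeta\to\infty$.

We claim that for each $\theta\in(0,1)$ there are $t_0>0$ and functions $e_n\ge0$, with $\limsup R_\zeta^{-1}\int_0^1e_n\le\theta$, such that

$$H_{\xi^t}(a)\le(1+\theta)H_\zeta\{a/(1+\theta)\}+e_n(a)\qquad(0<t\le t_0,\ a>0), \tag{17}$$

and such that (17) also holds with $\xi^t$ and $\zeta$ exchanged.

Let $d\le2$. For a family $T$ of indicator vectors, $I(T)=\log|T|$. Hence $G(U)=C(1+|U|)^{d/4}$ is a gauge on the indicators of lower sets. Use Theorem 3 in both directions to compare $\xi^t$ with Gaussian errors of the same variance. Take the parameter $\theta'=\theta/8$ and the offset $\omega(U)=(1-\theta')a|U|$. Since $\mathrm{var}(\xi^t_1)\to\sigma^2$ as $t\to0$, this proves (17) for small $t_0$, with

$$e_n(a)=\max_{0\le v\le n}\{C(1+v)^{d/4}/\theta'-\theta'av\}.$$

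For $a\le1$ this is $O(a^{-1/3})$ if $d=1$, and $O\{\min(a^{-1},n^{1/2})\}$ if $d=2$. Thus $\int_0^1e_n=O(\log^{d-1}n)$, which is $o(R_\zeta)$ by Lemma 3a).

Let $d\ge3$. The variable $\xi_i-\xi_i^t$ is the centred version of $\psi(\epsilon_i)-\psi(\epsilon_i-t)$, which is nonnegative and nondecreasing in $t$. Let $\zeta'$ be $2\{\psi(\epsilon_1)-\psi(\epsilon_1-t_0)\}$ times an independent random sign. Symmetrization and the contraction principle for convex functions give $H_{\pm(\xi-\xi^t)}\le H_{\zeta'}$ for $t\le t_0$.

By subadditivity of the maximum, both versions of (17) hold with $e_n(a)=H_{\zeta'}(\theta a/2)$. The integral of this function is at most $R_{\zeta'}/\theta$. The variable $\zeta'$ is bounded and $E|\zeta'|=2m(t_0)$, so $\overline s(\zeta')\to0$ as $t_0\to0$. Lemma 3b) now proves the claim.

*Integration over levels.* Fix $b>0$. Use (17) for small $t$, where $m(t)/t$ is close to one, and (14) for the remaining $t$. Letting $n\to\infty$ and then $\theta\to0$ gives

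$$R_\zeta^{-1}\int_0^BH_{\xi^t}\{b\,m(t)\}dt\longrightarrow\frac1{2b}. \tag{18}$$

For $0<\kappa<1$ and almost all $t$, the optimality of $U_t$ gives

$$H_{\xi^t}\{m(t)\}-H_{\xi^t}\{(1+\kappa)m(t)\}\le\kappa m(t)E|U_t|\le H_{\xi^t}\{(1-\kappa)m(t)\}-H_{\xi^t}\{m(t)\}.$$

Integrate, apply (18), and let $\kappa\to0$. This shows that $\int_0^B2m(t)E|U_t|dt\sim R_\zeta$.

The upper inequality and (14) also show that $E|U_t|=O(1)$ for $t$ bounded away from zero. We may therefore replace $m(t)$ by $t$, and (15) gives $E\|\hat g_+\|^2\sim R_\zeta$. The theorem follows from (16) and Lemma 3b). ∎

## F Three lemmas

**Lemma 1** Smoothing a maximum at all scales

*Let $T$ be a finite metric space with gauge $G$, and let $\eta>0$. There is a smooth, convex, coordinatewise nondecreasing function $F:\mathbb R^T\to\mathbb R$ with the following properties.*

a) $\max_h\{x(h)-10G(h)/\eta\}\le F(x)\le\max_hx(h)$.

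b) *The Hessian form of $F$ at $x$ is $q_x(u)=\sum_{h,h'}a_x(h,h')\{u(h)-u(h')\}^2$, with $a_x\ge0$.*

c) *If $u$ is $\ell$-Lipschitz, then $\varphi(t)=F(x+tu)$ satisfies $|\varphi'''|\le9\eta\ell\varphi''$. Consequently*

$$\tfrac12e^{-9\eta\ell}q_x(u)\le F(x+u)-F(x)-\langle\nabla F(x),u\rangle\le\tfrac12e^{9\eta\ell}q_x(u). \tag{19}$$

*Proof:* Put $\Delta_k=2^{1-k}\Delta$ and $\beta_k=\eta/\Delta_k$. We build nested partitions whose cells at level $k$ have diameter at most $\Delta_k$.

Level 0 is $T$. Its children are the nonempty sets $T_j=\{2^{j-1}\Delta\le G<2^j\Delta\}$, $j\ge1$, with probability weights proportional to $2^{-j}$. For $k\ge1$, split each level $k$ cell in $T_j$ into at most $N(T_j,\Delta_{k+1})$ children of diameter at most $\Delta_{k+1}$, with equal weights summing to one. Stop at a level where all cells are single points.

At the last level put $F_{\{h\}}(x)=x(h)$. For a level $k$ cell $P$, with children $P'$ and weights $w_{P'}$, put

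$$F_P=\beta_k^{-1}\log\sum_{P'}w_{P'}\exp(\beta_kF_{P'}).$$

Let $F$ be the function at level 0. It is smooth, convex, nondecreasing and at most $\max_h x(h)$.

For $h\in T_j$, retain only the cells containing $h$. This gives

$$\eta\{x(h)-F(x)\}\le2\Delta j\log2+\sum_{k\ge1}\Delta_k\log N(T_j,\Delta_{k+1})\le2\Delta j+4I(T_j)\le10G(h),$$

which proves a).

Choose a random point $h^\circ$ by descending the tree, moving from $P$ to $P'$ with probability proportional to $w_{P'}\exp(\beta_kF_{P'})$. Let $E^\circ$ denote expectation over this choice, and let $P_k$ be the cell reached at level $k$. Put

$$z_k=E^\circ\{u(h^\circ)\mid P_{k+1}\}-E^\circ\{u(h^\circ)\mid P_k\}.$$

Use dots for derivatives in the direction $u$, and take moments over the child $P'$ of a level $k$ cell $P$. Differentiation gives

$$\dot F_P=E^\circ\dot F_{P'},\qquad \ddot F_P=E^\circ\ddot F_{P'}+\beta_k\mathrm{var}^\circ(\dot F_{P'}),$$

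$$\dddot F_P=E^\circ\dddot F_{P'}+3\beta_k\mathrm{cov}^\circ(\dot F_{P'},\ddot F_{P'})+\beta_k^2E^\circ(\dot F_{P'}-\dot F_P)^3 .$$

With $v_k=\beta_kE^\circ z_k^2$, induction on the level yields

$$\varphi''=\sum_kv_k,\qquad \varphi'''=\sum_k\beta_k^2E^\circ z_k^3+3\sum_{j<k}\beta_j\beta_kE^\circ(z_jz_k^2).$$

Let $s_k=E^\circ\mathrm{var}^\circ\{u(h^\circ)\mid P_k\}$. Each $s_k$ is a nonnegative combination of squared increments of $u$, and $E^\circ z_k^2=s_k-s_{k+1}$. Hence

$$\varphi''=\beta_0s_0+\sum_{k\ge1}(\beta_k-\beta_{k-1})s_k .$$

Since the $\beta_k$ increase, this proves b).

Finally, $|z_k|\le\ell\Delta_k$, so $\beta_k|z_k|\le\eta\ell$. By the Cauchy–Schwarz inequality,

$$|\varphi'''|\le\eta\ell\Big\{\sum_kv_k+3\sum_{j<k}2^{-(k-j)/2}(v_jv_k)^{1/2}\Big\}\le\eta\ell\Big(1+\frac3{\sqrt2-1}\Big)\sum_kv_k\le9\eta\ell\varphi'' .$$

Thus $\varphi''(t)$ is within a factor $e^{9\eta\ell|t|}$ of $\varphi''(0)$. Taylor's formula gives (19). ∎

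**Lemma 2** Bounds at a random point

*Let Assumption 1 hold, and let $G$ be a gauge on $T\subset[-B,B]^n$. Let $h$ be a random point of $T$, depending on the errors in any way. There is a constant $C$, depending only on $\rho$, the error distribution and $B$, such that for $0<\theta\le1$:*

a) $\tilde W(h)\le(1+\theta)W(h)+CEG(h)/\theta$, *and likewise with $W$ and $\tilde W$ exchanged;*

b) $|Er(h)|\le C\{\theta W(h)+\theta E\|h\|^2+EG(h)/\theta^2\}$.

*Proof:* We use Kantorovich duality (Villani, 2009, Theorems 4.1 and 5.10). For an integrable random vector $X$, the maximum of $E\langle X,h\rangle$ over couplings is attained and equals

$$\inf_\omega\big[E\omega(h)+E\max_u\{\langle X,u\rangle-\omega(u)\}\big].$$

Here $u$ ranges over $[-B,B]^n$, and $\omega$ over continuous functions on this cube.

Apply Theorem 3 with $X_i(u)=\xi_iu_i$ and $Y_i(u)=\sigma Z_iu_i$. For every joint distribution of $(\xi,h)$ and every $\omega$, it gives

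$$E\langle\xi,h\rangle-CEG(h)/\theta\le E\omega(h)+E\max_u\{(1+\theta)\langle\sigma Z,u\rangle-\omega(u)\}.$$

Taking the infimum over $\omega$ proves the first half of a). The second half is symmetric.

For b), note that $k_i(s)$ is centred and uniformly bounded. Since $\psi$ is monotone,

$$Ek_i(s)^2\le2\sup|\psi|\,|m(s)|\le C|s| .$$

Split $r=r^0+r^++r^-$ by restricting the integrals to $|s|\le\theta^2$, $s>\theta^2$ and $s<-\theta^2$. A subscript $i$ denotes the $i$th summand.

By Minkowski's inequality, the increments of $r_i^0$ have standard deviation at most $C\theta|u_i-u_i'|$. Compare $\pm r_i^0$ with $C\theta Z_iu_i$, using Theorem 3 with parameter one and duality as above. This gives

$$|Er^0(h)|\le C\theta W(h)+CEG(h).$$

For $r^+$ put $\phi_i(u)=\int_0^{u_i}|s|^{1/2}1(s>\theta^2)ds$. This function is $B^{1/2}$-Lipschitz, and $0\le\phi_i(u)\le u_i^2/\theta$. The increments of $r_i^+$ have standard deviation at most $C|\phi_i(u)-\phi_i(u')|$.

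On a finite subset of $T$, take $F$ from Lemma 1 with $\eta=\theta^2$. The function $\varphi(t)=F(x+t\phi_i)$ is nondecreasing, so Lemma 1c) gives

$$\varphi'(0)\ge\int_{-\infty}^0\varphi''(t)dt\ge\frac{q_x(\phi_i)}{9\eta B^{1/2}} .$$

By (19), Lemma 1b) and convexity,

$$EF(x\pm r_i^+)\le F(x)+Cq_x(\phi_i)\le F(x)+C_1\eta\varphi'(0)\le F(x+C_1\eta\phi_i).$$

Integrating out the errors one at a time gives $EF(\pm r^+-C_1\eta\sum_i\phi_i)\le F(0)\le0$. By Lemma 1a) and passage to the limit over finite subsets,

$$E\sup_{u\in T}\{\pm r^+(u)-C_1\theta\|u\|^2-10G(u)/\theta^2\}\le0 .$$

The same bound holds for $r^-$, and b) follows. ∎

**Lemma 3** Risk of monotone least squares

a) *For every $d$ and large $n$, $R_{\sigma Z}\ge c_d\sigma^2\log^dn$.*

b) *If $d\ge3$ and $\zeta$ is centred and sub-Gaussian, then*

$$c_d\,\underline s(\zeta)^2\le\liminf n^{2/d-1}R_\zeta\le\limsup n^{2/d-1}R_\zeta\le C_d\,\overline s(\zeta)^2 .$$

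*Proof:* Partition the lattice by the dyadic boxes $\mathcal B_j=\prod_{l=1}^d[2^{j_l},2^{j_l+1})$, and put $v_j=2^{j_1+\cdots+j_d}$.

a) Let $h$ be a random nonnegative, nonincreasing array. Inserting its level sets in $H_{\sigma Z}$ gives $R_{\sigma Z}\ge E(2\langle\sigma Z,h\rangle-\|h\|^2)$. On each box wholly contained in the lattice, let

$$h=c\sigma v_j^{-1/2}\Big\{1+\tfrac25\,1\Big(\sum_{i\in\mathcal B_j}Z_i>0\Big)\Big\},$$

and let $h=0$ elsewhere. This array is nonincreasing because $7/5<\sqrt2$. For small $c$, each box contributes a fixed positive multiple of $\sigma^2$. There are at least $c_d\log^dn$ such boxes.

b) For the lower bound, fix $t>0$ with $\varpi=P(|\zeta|>t)>0$. Tile the lattice by cubes of side $l=\lceil\varpi^{-1/d}\rceil$, discarding incomplete ones. Some value of the sum of the cube indices is shared by at least $\lfloor n_1/l\rfloor^{d-1}/d$ cubes. Any selection of these, together with all cubes of smaller index sum, is a lower set.

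Select the cubes on which $\sum\zeta_i>0$. By symmetrization, within each cube

$$E\Big(\sum\zeta_i\Big)_+=\tfrac12E\Big|\sum\zeta_i\Big|\ge\tfrac14E\max|\zeta_i|\ge ct .$$

Thus $H_\zeta(0)\ge c_dt(\varpi n)^{1-1/d}$ for large $n$. Since $H_\zeta(a)\ge H_\zeta(0)-an$, we have $R_\zeta\ge H_\zeta(0)^2/n$. The lower bound follows on taking the supremum over $t$.

For the upper bound, first let $\Pi$ be a centred Poisson process of intensity $\mu$ on the unit cube. We show that

$$E\sup_U|\Pi(U)|\le C_d\mu^{1-1/d}, \tag{20}$$

where $U$ ranges over lower subsets of the cube. For $\mu<1$ the trivial bound $2\mu$ suffices.

Otherwise, let $U^k$ be the union of the dyadic cubes of side $2^{-k}$ that meet $U$. Each diagonal chain of cubes contains at most one that meets both $U$ and its complement. Hence $U^k\setminus U$ has volume at most $d2^{-k}$. Counting staircases in two-dimensional slices shows that $U^k$ takes at most $4^{2^{k(d-1)}}$ values. Since $U^k$ determines $U^{k-1}$, Bernstein's inequality gives

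$$E\max_U|\Pi(U^{k-1}\setminus U^k)|\le C_d\{(\mu2^{k(d-2)})^{1/2}+2^{k(d-1)}\}.$$

Sum these bounds up to the first $k$ with $2^{kd}\ge\mu$. Because $d\ge3$, the total is at most $C_d\mu^{1-1/d}$. Also $E\max_U|\Pi(U^0)|\le\mu^{1/2}$ and $\Pi(U)\le\Pi(U^k)+d\mu2^{-k}$. This bounds $E\sup_U\Pi(U)$. Passing to complements and reflecting the cube bounds $E\sup_U\{-\Pi(U)\}$, which proves (20).

A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean. Identify the points of a lattice box of size $v$ with congruent cells of the unit cube. Then (20) holds for centred Bernoulli($\varpi$) variables on that box, with $\mu=\varpi v$.

Write $\zeta=\int_0^\infty\{1(\zeta>t)-1(\zeta<-t)\}dt$, and let $S_j=\max_U\sum_{i\in U\cap\mathcal B_j}\zeta_i$. The triangle inequality gives $ES_j\le C_d\overline s(\zeta)v_j^{1-1/d}$. The Efron–Stein inequality gives $\mathrm{var}(S_j)\le v_j\mathrm{var}(\zeta)$.

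A lower set that meets $\mathcal B_j$ contains the lattice points of $\prod_l(2^{j_l-1},2^{j_l}]$. These boxes are disjoint for different $j$, and each has at least $2^{-d}v_j$ points. Therefore

$$\max_U\Big(\sum_{i\in U}\zeta_i-a|U|\Big)\le\sum_j(S_j-2^{-d}av_j)_+ .$$

Integration over $a$ gives

$$R_\zeta\le2^d\sum_j\frac{ES_j^2}{v_j}\le C_d\,\overline s(\zeta)^2\sum_jv_j^{1-2/d}+C_d\,\mathrm{var}(\zeta)\log^dn .$$

The remaining sum is a product of geometric series and is at most $C_dn^{1-2/d}$. ∎

## References

Bach, F. (2010) Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4**, 384–414.

Bellec, P. C. & Kuchibhotla, A. K. (2019) First order expansion of convex regularized estimators. arXiv:1910.05480.

Belloni, A., Chernozhukov, V., Chetverikov, D. & Fernández-Val, I. (2019) Conditional quantile processes based on series or many regressors. *Journal of Econometrics* **213**, 4–29.

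Bhatia, D. P., Prasad, M. A. & Arora, D. (1997) Asymptotic results for the number of multidimensional partitions of an integer and directed compact lattice animals. *Journal of Physics A* **30**, 2281–2285.

Cai, T. T. & Zhou, H. H. (2009) Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *The Annals of Statistics* **37**, 3204–3235.

Cattaneo, M. D., Feng, Y. & Shigida, B. (2025) Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chatterjee, S. (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014) Gaussian approximation of suprema of empirical processes. *The Annals of Statistics* **42**, 1564–1597.

Chernozhukov, V., Chetverikov, D., Kato, K. & Koike, Y. (2022) Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics* **50**, 2562–2586.

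Cox, D. D. (1983) Asymptotics for M-type smoothing splines. *The Annals of Statistics* **11**, 530–551.

Donoho, D. & Montanari, A. (2016) High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields* **166**, 935–969.

Dudley, R. M. (1982) Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **61**, 355–368.

Edmunds, D. E. & Triebel, H. (1996) *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. & Yu, B. (2013) On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Han, Q. (2021) Set structured global empirical risk minimizers are rate optimal in general dimensions. *The Annals of Statistics* **49**, 2642–2671.

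Han, Q. & Shen, Y. (2023) Universality of regularized regression estimators in high dimensions. *The Annals of Statistics* **51**, 1799–1823.

Han, Q., Wang, T., Chatterjee, S. & Samworth, R. J. (2019) Isotonic regression in general dimensions. *The Annals of Statistics* **47**, 2440–2471.

Huber, P. J. (1964) Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35**, 73–101.

Huber, P. J. (1973) Robust regression: asymptotics, conjectures and Monte Carlo. *The Annals of Statistics* **1**, 799–821.

Koenker, R., Ng, P. & Portnoy, S. (1994) Quantile smoothing splines. *Biometrika* **81**, 673–680.

Madrid Padilla, O. H. & Chatterjee, S. (2022) Risk bounds for quantile trend filtering. *Biometrika* **109**, 751–768.

McFadden, D. (1978) Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, North-Holland, Amsterdam, 75–96.

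Oh, H.-S., Nychka, D. W. & Lee, T. C. M. (2007) The role of pseudo data for robust smoothing with application to wavelet regression. *Biometrika* **94**, 893–904.

Soloff, J. A., Guntuboyina, A. & Pitman, J. (2019) Distribution-free properties of isotonic regression. *Electronic Journal of Statistics* **13**, 3243–3253.

Talagrand, M. (2002) Gaussian averages, Bernoulli averages, and Gibbs' measures. *Random Structures & Algorithms* **21**, 197–204.

Talagrand, M. (2021) *Upper and Lower Bounds for Stochastic Processes*, 2nd Edition, Springer, Cham.

van Handel, R. (2025) On the subgaussian comparison theorem. Preprint.

Villani, C. (2009) *Optimal Transport: Old and New*, Springer, Berlin.
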